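# STOCHASTIC APPROXIMATIONS WITH MEASURABLE TRANSITION RULES AND A LIPSCHITZ STATIONARY LAW: SMALL PARAMETER VALUES

Claude

*Autonomous unpublished manuscript*

## Abstract

Rate of convergence results for stochastic approximations with state-dependent Markov noise usually require the transition function of the noise to depend smoothly on the iterate. We show that measurability is enough when the stationary law has a log-Lipschitz dependence on the iterate and each transition is a uniform $L^2$ contraction. The forcing term is bounded. It is either Lipschitz or, if the transition densities are bounded, of threshold type. Under stability and nondegeneracy conditions, and for a nonsingular initial law, the untruncated algorithm with gain $\varepsilon$ has asymptotic errors of order $\sqrt\varepsilon$, uniformly over all such transition rules. If the mean field is differentiable at the root, every weak limit of the normalized errors is a diffusion in divergence form. The usual Gauss–Markov limit then needs only continuity of the transition function at the root.

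## I. Introduction

The standard way to average state-dependent noise is to freeze the iterate, solve a Poisson equation for the frozen chain, and bound the error caused by freezing. The last step requires the transition function to change little when the iterate moves. In this paper that requirement is removed for a large class of algorithms.

We study the $\mathbb R^d$-valued recursion

$$X_{n+1}=X_n+\varepsilon H(X_n,\xi_{n+1}),\qquad P\{\xi_{n+1}\in\cdot\mid X_i,\xi_i,\ i\le n\}=P_{n,X_n}(\xi_n,\cdot).\tag{1.1}$$

The family of kernels $P_{n,x}$ is called the *rule*. It may depend on $\varepsilon$. Each $P_{n,x}$ has the stationary law $\pi_x$, and $\theta$ is a stable root of $h(x)=\int H(x,\xi)\pi_x(d\xi)$. Our concern is with $U_n^\varepsilon=(X_n-\theta)/\sqrt\varepsilon$ for large $n$ and small $\varepsilon$.

Kushner [1] treated a truncated form of the scalar algorithm

$$X_{n+1}=X_n-\varepsilon\,\mathrm{sign}[k(X_n)+\xi_{n+1}].\tag{1.2}$$

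He proved that the tail of $\{U_n^\varepsilon\}$ is tight and that its interpolations converge to a solution of

$$dU=GU\,dt+\sigma\,dB,\qquad G=h'(\theta).\tag{1.3}$$

He left the untruncated case open. He assumed that both the stationary probabilities and the transition probabilities are differentiable in $x$.

These two assumptions play different roles. The stationary law defines the problem to be solved, while the transition function is often chosen by the designer. In adaptive Monte Carlo, for example, a test on the current estimate may select one of several samplers for the same target. Then $\pi_x$ is constant, but the kernel can change by a fixed amount at every step.

**The results.** We assume that $\pi_x$ is log-Lipschitz in $x$, that each kernel contracts centered functions in $L^2(\pi_x)$ by a factor $\rho<1$, and that $h$ has a suitable Liapunov function. The function $H$ is bounded. It is Lipschitz, or else it has threshold discontinuities and the transition densities are bounded. The steps are nondegenerate and the initial law is nonsingular. The precise conditions are (A1)–(A6) below. They require no regularity of the rule in $n$ or $x$.

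(i) After $O(\varepsilon^{-1}\log(1/\varepsilon))$ steps, the untruncated algorithm satisfies
$$P\{|X_n-\theta|\ge t\}\le C\exp(-c\min(t^2,t)/\varepsilon),$$
with constants independent of the rule (Theorem 2).

(ii) If $G=h'(\theta)$ exists, every weak limit of the interpolated errors is a diffusion with forward equation
$$\partial_tp=\operatorname{div}\big(A(t,u)\nabla p-p\,Gu\big).\tag{1.4}$$
The matrix $A$ is measurable and satisfies explicit ellipticity bounds, which can be attained (Theorem 4).

(iii) If, in addition, the rule is independent of $n$ and has a limit when magnified about $\theta$, then $A$ is a one-sided sum of correlations. In particular, continuity at the single point $\theta$ gives (1.3) (Theorem 5).

For Lipschitz $H$, nondegeneracy is not needed for a time-averaged form of (i), nor for almost sure convergence with decreasing, square summable gains of infinite sum (Theorem 3).

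**Earlier work.** Convergence theorems for (1.1) normally assume some continuity of the kernel in $x$. Theorems on rates and bias assume a Hölder or stronger condition on the kernel or on the solution of the Poisson equation; see [2], [3], [4], [6]. Regularity of the kernel is retained in [5], where $H$ may be discontinuous. Recent quantitative results on the steady state are in [7], [8]. In adaptive Monte Carlo, the corresponding hypothesis is diminishing adaptation [9]. Limits with discontinuous coefficients are obtained in [10], but they are Itô equations, which (1.4) in general is not.

Our conditions on $\pi_x$ and on one-step mixing are stronger than those in several of these works, including [1], so their results are not contained in ours. We know of no earlier theorem that gives the rate $\sqrt\varepsilon$, or describes the limit processes, for arbitrary measurable rules.

**A note on the method.** Nothing is frozen. The noise transition preserves the measure $dx\,\pi_x(d\xi)$ exactly, whatever the rule, and the step of the iterate nearly preserves it. We estimate the density of $(X_n,\xi_n)$ with respect to this measure.

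An invariance of this kind was used by Tóth [11] for persistent random walks. It also underlies the $L^2$ theory of diffusion limits for linear transport equations [12], [13]. We combine it with the methods of Nash [14] and Davies [15] for heat kernel bounds. The proof of (ii) adapts the compactness argument of Murat and Tartar [16]; see [13] for related arguments in kinetic theory.

**Outline of the paper.** Section II gives the facts needed about (1.4). Tightness is proved in Section III. Section IV contains the limit theorems and an example with a bias of order $\sqrt\varepsilon$.

## II. Diffusions in Divergence Form

Let $A(t,u)$ be a bounded measurable matrix, not necessarily symmetric, with $v\cdot Av\ge c|v|^2$ for some $c>0$. An *energy solution* of (1.4) on $[s,\infty)$ is a distributional solution which is weakly continuous in $L^2(\mathbb R^d)$, and for which $p$, $\nabla p$ and $|u|p$ are square integrable over bounded time intervals. Let $\mathscr K$ be the set of $p$ with $(1+|u|)^kp\in L^2$ for all $k$.

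**Theorem 1** (standard; see [18, Chapter III], [19]). *Each $p_0\in\mathscr K$ is the value at time $s$ of a unique energy solution $S_{s,t}p_0$. It is jointly continuous in $(s,t,p_0)$ for the $L^2$ norm. The operators $S_{s,t}$ preserve $\mathscr K$, positivity and integrals. Solutions satisfy interior Hölder estimates in terms of their local $L^2$ norms, and nonnegative solutions satisfy the parabolic Harnack inequality.*

The references cover bounded regions. The linear growth of the drift causes no difficulty, since $2\int p\,Gu\cdot\nabla p=-\operatorname{tr}G\int p^2$. This gives the energy estimate and uniqueness. The same calculation with the weights $(1+|u|^2)^k$ bounds the solutions of the Dirichlet problems on large balls, and their limit is the required solution.

A continuous process $U(\cdot)$ is *the diffusion (1.4) with initial density $p_0$* if

$$E\prod_{i=1}^k\phi_i(U(t_i))=\int\phi_kS_{t_{k-1},t_k}\phi_{k-1}\cdots\phi_1S_{0,t_1}p_0\,du\tag{2.1}$$

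for all $0\le t_1<\dots<t_k$ and $\phi_i\in C_c(\mathbb R^d)$. This determines its law. For constant $A$, it is the process (1.3) with $\sigma\sigma'=A+A'$, where the prime on a matrix or vector denotes transpose.

## III. Tightness of $\{U_n^\varepsilon$, small $\varepsilon$, large $n\}$

**Assumptions.** The noise takes values in a standard Borel space, and all functions and kernels are jointly measurable. The number $L\ge1$ is fixed. Positive constants $c,C$ may change from line to line, but do not depend on $\varepsilon$, $n$ or the rule. Write $\delta(x)=\min(|x-\theta|,1)$ and $\pi=\pi_\theta$.

**(A1)** $\pi_x(d\xi)=q(x,\xi)\pi(d\xi)$, where $q>0$ and $|\log q(x,\xi)-\log q(y,\xi)|\le L|x-y|$.

**(A2)** $\pi_xP_{n,x}=\pi_x$. There is a $\rho<1$ such that $\|P_{n,x}\psi\|_{L^2(\pi_x)}\le\rho\|\psi\|_{L^2(\pi_x)}$ whenever $\pi_x\psi=0$.

**(A3)** One of the following holds.

(a) $|H|\le L$, and $H$ is $L$-Lipschitz in $x$.

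(b) $H(x,\xi)=H_{\iota(x,\xi)}(x,\xi)$, where $H_1,\dots,H_{k_0}$ are as in (a). For all $x$ and $t>0$,
$$\pi_x\{\xi:\ \iota(\cdot,\xi)\text{ is not constant on }\{y:|y-x|\le t\}\}\le Lt.$$
Also $P_{n,x}(\xi,\cdot)\le L\pi_x$.

**(A4)** $h(\theta)=0$. There is a $C^2$ function $V$ with bounded first and second derivatives such that
$$V(\theta)=0,\qquad V(x)\ge c\,|x-\theta|\,\delta(x),\qquad \nabla V\cdot h\le-c\,\delta^2.$$

**(A5)** There are a probability measure $\nu$ and a bounded Lipschitz function $z_0(\cdot)$ such that, for $x$ near $\theta$, the law of $H(x,\cdot)-z_0(x)$ under $\pi_x$ dominates $c\nu$. One of the following holds.

*Continuous case:* $\limsup_{|k|\to\infty}|\hat\nu(k)|<1$. We then set $\Gamma=\mathbb R^d$.

*Lattice case:* $z_0$ is constant, and $H-z_0$ takes its values in a lattice $\Gamma$ of rank $d$, which is generated by the differences of the atoms of $\nu$.

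**(A6)** $|X_0-\theta|\le L$. In the continuous case, $(X_0,\xi_0)$ has a density at most $e^{L/\varepsilon}$ with respect to $dx\,\pi_x(d\xi)$. In the lattice case, $X_0$ is nonrandom and $\xi_0$ has a density at most $e^{L/\varepsilon}$ with respect to $\pi_{X_0}$.

For (1.2), the threshold condition in (A3b) holds if $k$ is Lipschitz and the $\pi_x$ have uniformly bounded Lebesgue densities. Suppose also that $h'(\theta)<0$, and that $-h(x)\,\mathrm{sign}(x-\theta)$ has a positive lower bound outside each neighborhood of $\theta$. Then (A4) holds with $V=(1+|x-\theta|^2)^{1/2}-1$, and (A5) holds with $z_0=1$, $\Gamma=2\mathbb Z$.

Another example is the running average $H=g(\xi)-x$, with $\pi_x=\pi$ and $g$ bounded. The iterates remain bounded, so $x$ can be replaced in $H$ by its projection on a large ball about $\theta=\pi g$. Then (A3a) and (A4) hold. So does (A5), if the law of $g$ satisfies the condition of the continuous case.

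**Theorem 2.** *Assume (A1)–(A6). There are positive $\varepsilon_*,c,C$, independent of the rule, such that for $\varepsilon\le\varepsilon_*$, $t\ge0$ and $n\ge N_\varepsilon=\lceil C\varepsilon^{-1}\log(1/\varepsilon)\rceil$,*

$$P\{|X_n-\theta|\ge t\}\le C\exp\big(-c\min(t^2,t)/\varepsilon\big).\tag{3.1}$$

*In particular $E|X_n-\theta|^2\le C\varepsilon$ for these $n$, and $\{U^\varepsilon_n,\ n\ge N_\varepsilon,\ \varepsilon\le\varepsilon_*\}$ is tight.*

**Proof. Part 1. The equation for the density.** Take $\theta=0$, and write $\eta=\sqrt\varepsilon$ and $x=\eta u$. Let $m(du,d\xi)=du\,\pi_x(d\xi)$.

In the lattice case, $U_n^\varepsilon$ lies on a translate of $\eta\Gamma$ which depends on $n$. There $du$ gives each grid point the volume of a fundamental cell. For shifts, convolutions and limits, a function on the grid is identified with its step function extension to $\mathbb R^d$.

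Let $\|\cdot\|$ be the norm of $L^2(m)$ and $|\cdot|_x$ that of $L^2(\pi_x)$. Put $\bar f=\pi_xf$ and $f^\perp=f-\bar f$. Let $P_n^*$ act at each $x$ as the adjoint of $P_{n,x}$. It commutes with multiplication by functions of $u$, and by (A2),

$$\overline{P_n^*f}=\bar f,\qquad |(P_n^*f)^\perp|_x\le\rho|f^\perp|_x.\tag{3.2}$$

Define $\Phi(u,\xi)=(u+\eta H(x,\xi),\xi)$, and define $M$ by $\int\phi\,Mg\,dm=\int(\phi\circ\Phi)g\,dm$. The densities of $(U_n^\varepsilon,\xi_n)$ satisfy

$$\tilde f_n=P_n^*f_n,\qquad f_{n+1}=M\tilde f_n.\tag{3.3}$$

Parts 2 and 3 apply to signed solutions of (3.3) as well.

For small $\varepsilon$, each map $x\mapsto x+\varepsilon H_i(x,\xi)$ is a bi-Lipschitz bijection of $\mathbb R^d$ with Jacobian $1+O(\varepsilon)$. By (A1), $Mg$ at a point is therefore the sum of $\beta g$ over its preimages under $\Phi$, where $\beta=1+O(\varepsilon)$. In the lattice case the Jacobian is omitted.

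Let $Z$ be the set of $(u,\xi)$ for which $\iota(\cdot,\xi)$ is not constant within distance $L\varepsilon$ of $x$. In case (A3a) it is empty. A point outside $Z$ has exactly one preimage, and any point has at most $k_0$. Thus

$$|M1-1|\le C\varepsilon+C1_Z.\tag{3.4}$$

By (A3), the sections at $x$ of $Z$ and of $\Phi^{-1}Z$ have $\pi_x$-measure $O(\varepsilon)$.

Let $[g]_x$ denote the $L^2(\pi_x)$ norm in case (A3a), and the $L^\infty(\pi_x)$ norm in case (A3b). In either case $[P_n^*f]_x\le C|f|_x$. Since $(Mg)^2\le M1\cdot M(g^2)$, we have for any $\omega(u)\ge0$

$$\int\omega\,(Mg)^2dm\le\int(\omega\circ\Phi)g^2dm+C\varepsilon\int\omega^*[g]_x^2\,du,\tag{3.5}$$

where $\omega^*(u)$ is the supremum of $\omega$ within distance $L\eta$ of $u$.

**Part 2. An energy inequality.** Let $W=\exp(\kappa V(x)/\varepsilon)$. For a vector $\lambda$ with $\eta|\lambda|\le\kappa$, put
$$F_n=We^{\lambda\cdot u}f_n,\qquad D_n=\|F_n^\perp\|^2+\|\delta\bar F_n\|^2.$$
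We claim that for each sufficiently small $\kappa>0$, with constants depending on $\kappa$,

$$\|F_{n+1}\|^2+cD_n\le\big(1+C\varepsilon(1+|\lambda|^2)\big)\|F_n\|^2.\tag{3.6}$$

In one step the weight $We^{\lambda\cdot u}$ is multiplied by
$$w=\exp(b\cdot H+O(\varepsilon)),\qquad b=\kappa\nabla V+\eta\lambda,$$
and $|b|\le C\kappa\delta+\eta|\lambda|\le C\kappa$. By (3.5),
$$\|F_{n+1}\|^2\le\|wP_n^*F_n\|^2+C\varepsilon\|F_n\|^2.$$
Expand $w^2$ and use (3.2). Dropping the index $n$, we get
$$|wP^*F|_x^2\le(1+2b\cdot h+C|b|^2)\bar F^2+C|b||\bar F||F^\perp|_x+(1+C|b|)\rho^2|F^\perp|_x^2+C\varepsilon|F|_x^2.$$
The cross term is at most $\frac14(1-\rho^2)|F^\perp|_x^2+C|b|^2\bar F^2$. So far the constants do not depend on $\kappa\le1$. For small $\kappa$, the right side is therefore at most
$$(1+C\varepsilon)|F|_x^2-\tfrac12(1-\rho^2)|F^\perp|_x^2+(2b\cdot h+C|b|^2)\bar F^2.$$
By (A1), (A3) and $h(0)=0$, we have $|h|\le C\delta$. Hence, by (A4) and for small $\kappa$,
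$$2b\cdot h+C|b|^2\le-2c\kappa\delta^2+C\eta|\lambda|\delta+C\kappa^2\delta^2+C\varepsilon|\lambda|^2\le-c\kappa\delta^2+C_\kappa\varepsilon|\lambda|^2.$$
Integration over $u$ gives (3.6). From now on $\kappa$ is fixed, and $\lambda=0$ unless stated otherwise.

**Part 3. Regularity in $u$.** The quantity $D_n$ does not measure oscillation in $u$, but two consecutive values of it do. Define
$$\mathscr E(F)=\sup_{v\in\mathbb R^d}\frac{\|F(\cdot+v)-F\|^2}{|v|^2+\varepsilon},\qquad B_n=D_n+D_{n+1}+\varepsilon\|F_n\|^2.$$
We show that

$$\varepsilon\,\mathscr E(\bar F_{n+1})\le CB_n.\tag{3.7}$$

Let $\Delta=\bar F_{n+1}\circ\Phi-\bar F_n$. Outside $\Phi^{-1}Z$, we have $F_{n+1}\circ\Phi=\beta wP_n^*F_n$, and $|\beta w-1|\le C(\delta+\varepsilon)$. There
$$|\Delta|\le|F_{n+1}^\perp\circ\Phi|+C|(P_n^*F_n)^\perp|+C(\delta+\varepsilon)|\bar F_n|.$$
The integral of $\Delta^2$ over $\Phi^{-1}Z$ is at most
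$$C\int_Z\bar F_{n+1}^2\,dm+2\int_{\Phi^{-1}Z}\bar F_n^2\,dm\le C\varepsilon\|F_n\|^2.$$
Since $M1\le C$, it follows that $\|\Delta\|^2\le CB_n$. Consequently
$$\iint\big|\bar F_{n+1}(u+\eta z_0(x)+\eta z)-\bar F_n(u)\big|^2\nu(dz)\,du\le CB_n.$$
For $x$ near $0$ this uses (A5). Elsewhere $\delta\ge c$ at both arguments, and the two terms are bounded separately by $D_{n+1}$ and $D_n$.

The inner integral is at least the $\nu$-variance of its first term. Change variables to $u+\eta z_0(x)$ and apply Plancherel's theorem:
$$\int(1-|\hat\nu(\eta k)|^2)\,\big|\widehat{\bar F_{n+1}}(k)\big|^2dk\le CB_n.$$
Let $\Gamma^*=\{k:e^{ik\cdot v}=1\text{ for all }v\in\Gamma\}$. In both cases of (A5), $1-|\hat\nu(k)|^2\ge c\min(1,\operatorname{dist}(k,\Gamma^*)^2)$. Thus
$$|e^{ik\cdot v}-1|^2\le C(1+|v|^2)(1-|\hat\nu(k)|^2),\qquad v\in\Gamma.$$
This proves the bound in (3.7) for shifts in $\eta\Gamma$. For a step function, the squared norm for any other shift is an average of those for lattice shifts within $O(\eta)$ of it. So (3.7) holds.

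**Part 4. Conclusion.** Now let $f_n$ be the probability density, and put $a_n=\|F_n\|^2$. For $1\le R\le1/\eta$, let $\chi_R$ be the uniform density on the ball of radius $1/R$ about $0$. With $\bar F=\bar F_{n+1}$,
$$\|\bar F-\chi_R*\bar F\|^2\le2R^{-2}\mathscr E(\bar F),\qquad \|\bar F1_{|u|>R}\|^2+\|F_{n+1}^\perp\|^2\le(\varepsilon R^2)^{-1}D_{n+1}.$$
Since $\int\bar f_{n+1}\,du=1$ and $V\le C|x|^2$, we also have
$$\|\chi_R*(\bar F1_{|u|\le R})\|\le CR^{d/2}e^{CR^2}.$$
These bounds and (3.7) give, for a constant $C_1$,

$$a_{n+1}\le C(\varepsilon R^2)^{-1}B_n+e^{C_1R^2}.\tag{3.8}$$

By (3.6), $a_{n+2}\le2a_{n+1}$ and $a_{n+2}+cB_n\le(1+C\varepsilon)a_n$. Put $\ell_n=\log a_n$, and suppose that $\ell_{n+2}\ge K$, a large constant. Choose
$$R^2=\min\{(\ell_{n+2}-\log4)/C_1,\ 1/\varepsilon\}.$$
The last term of (3.8) is then at most $a_{n+1}/2$, so $B_n\ge c\varepsilon R^2a_{n+2}$. Therefore $(1+c\varepsilon R^2)a_{n+2}\le(1+C\varepsilon)a_n$. For large $K$ and small $\varepsilon$, we obtain
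$$\ell_{n+2}\ge K\quad\Longrightarrow\quad\ell_{n+2}+c\min(\varepsilon\ell_{n+2},1)\le\ell_n.$$

By (A6) and (3.6), $\ell_0,\ell_1\le C/\varepsilon$. Along each parity, $\ell_n$ thus falls below $1/\varepsilon$ in $O(1/\varepsilon)$ steps. It falls below $K$ in $O(\varepsilon^{-1}\log(1/\varepsilon))$ further steps, and then stays there. Hence

$$\|Wf_n\|\le C,\qquad n\ge N_\varepsilon.\tag{3.9}$$

By (A4), $W\ge\exp(c\min(|x|^2,|x|)/\varepsilon)$ and $\int W^{-1}du\le C$. The Schwarz inequality now gives (3.1). Q.E.D.

**Note on discrete noise and decreasing gains.** Condition (A5) usually fails when the noise has finitely many states and $H$ varies continuously with $x$. In that case, entropy can be used in place of the $L^2$ norm.

**Theorem 3.** *Assume (A1), (A2), (A3a) and (A4). In (1.1), use positive nonincreasing gains $\varepsilon_n\le1/(2L)$. Let $X_0$ be bounded, and let $(X_0,\xi_0)$ have a bounded density with respect to $dx\,\pi_x(d\xi)$. Then, for every rule and every $N$,*

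$$\sum_{n<N}\varepsilon_nE\delta(X_n)^2\le C_0+C\sum_{n<N}\varepsilon_n^2,\tag{3.10}$$

*where only $C_0$ depends on the initial law. For a constant gain, $\limsup_NN^{-1}\sum_{n<N}E\delta(X_n)^2\le C\varepsilon$. If $\sum\varepsilon_n=\infty$ and $\sum\varepsilon_n^2<\infty$, then $X_n\to\theta$ with probability one.*

**Proof.** Take densities with respect to $m=dx\,\pi_x(d\xi)$, and define
$$I_n=\|(\sqrt{f_n})^\perp\|^2,\qquad \mathscr H_n=E[\log f_n(X_n,\xi_n)+V(X_n)]+\log\int e^{-V}dx.$$
The quantity $\mathscr H_n$ is a finite relative entropy, so it is nonnegative.

Let $\mu=dx\,\pi_x(d\xi)P_{n,x}(\xi,d\zeta)$. The noise transition lowers the entropy by the relative entropy of $f_n(x,\xi)\mu$ with respect to $\tilde f_n(x,\zeta)\mu$. This is at least (compare [17])
$$\int\Big(\sqrt{f_n(x,\xi)}-\sqrt{\tilde f_n(x,\zeta)}\Big)^2d\mu\ge\|\sqrt{f_n}\|^2-\|P_n^*\sqrt{f_n}\|^2\ge(1-\rho^2)I_n.$$
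Also $f_{n+1}\circ\Phi=\beta\tilde f_n$, with $\beta\le e^{C\varepsilon_n}$. Thus
$$\mathscr H_{n+1}\le\mathscr H_n-(1-\rho^2)I_n+C\varepsilon_n.$$

Next, $\pi_x|\tilde f_n^\perp|\le\pi_x|f_n^\perp|\le4\bar f_n^{1/2}|(\sqrt{f_n})^\perp|_x$. Write $d_n=E\delta(X_n)^2$. By (A4) and the Schwarz inequality,
$$EV(X_{n+1})-EV(X_n)\le\varepsilon_n\big(-cd_n+C\sqrt{d_nI_n}\big)+C\varepsilon_n^2\le\varepsilon_n\big(-\tfrac c2d_n+C_2I_n\big)+C\varepsilon_n^2.$$
Since the gains do not increase, the nonnegative sequence $EV(X_n)+C_2(1-\rho^2)^{-1}\varepsilon_n\mathscr H_n$ has increments at most $-\frac c2\varepsilon_nd_n+C\varepsilon_n^2$. Summation gives (3.10).

In the last case of the theorem, $\sum\varepsilon_n\delta(X_n)^2<\infty$ with probability one, so $\liminf\delta(X_n)=0$. The steps are at most $L\varepsilon_n$. Each sufficiently late passage of $\delta(X_n)$ from below a level $t>0$ to above $2t$ therefore adds at least $t^3/(2L)$ to the sum. There are only finitely many such passages, and $\delta(X_n)\to0$. Q.E.D.

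**Note on the initial law.** The assumption that an initial density exists cannot be dropped from Theorem 3. Let $\pi$ be uniform on $\{-1,1\}$, let $H=\xi-x$ for $|x|\le1$, and let $X_0=0$. If $\varepsilon\in(0,1)$ is rational, $1-\varepsilon$ is not a root of any nonzero polynomial with coefficients $0,\pm1$. Hence $(n,X_n)$ determines $\xi_n$ for $n\ge1$.

A rule can then select the kernel that keeps the sign with probability $3/4$ when $\xi_n=1$, and the kernel that reverses it with probability $3/4$ when $\xi_n=-1$. Both satisfy (A2) with $\rho=1/2$. Yet $EX_n\to1/2$, while $\theta=0$. The same example shows why the rule may not depend on the whole past.

## IV. The Limit Theorem

Define $H_0=H(\theta,\cdot)$ and $\Sigma=\pi(H_0H_0')$. We have $\pi H_0=0$, and $\Sigma$ is positive definite by (A5). For $n_\varepsilon\ge N_\varepsilon$, set $U^\varepsilon(t)=U^\varepsilon_{n_\varepsilon+\lfloor t/\varepsilon\rfloor}$.

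**Theorem 4.** *Assume (A1)–(A6), and let $G=h'(\theta)$ exist. For arbitrary rules, each sequence $\varepsilon\to0$ has a subsequence along which $U^\varepsilon(\cdot)$ converges weakly in $D^d[0,\infty)$ to a diffusion (1.4) with initial density in $\mathscr K$. The matrix $A(t,u)$ is bounded and measurable, and*

$$\frac{1-\rho}{1+\rho}\,v\cdot\Sigma v\le2\,v\cdot Av\le\frac{1+\rho}{1-\rho}\,v\cdot\Sigma v,\qquad v\in\mathbb R^d.\tag{4.1}$$

**Proof. Part 1. Tightness of the paths.** We keep the notation of Theorem 2. Let $n\ge N_\varepsilon$, $1\le k\le1/\varepsilon$ and $\alpha=\sqrt{k\varepsilon}$. Divide $\mathbb R^d$ into cubes $J$ of side $\alpha$, with centers $u_J$. Let $f^J$ be the solution of (3.3) at time $n+k$, started from $f_n1_J$ at time $n$.

Apply (3.6) $k$ times, with $\kappa/2$ in place of $\kappa$ and with $\lambda$ equal to $\pm\kappa/(2\alpha)$ times each coordinate vector. This gives
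$$\|e^{c|u-u_J|/\alpha}f^J\|\le C\|W^{1/2}f_n1_J\|.$$
By the Schwarz inequality, applied first to the integral and then to the sum,
$$E|U^\varepsilon_{n+k}-U_n^\varepsilon|^4\le C\alpha^4\sum_J\alpha^{d/2}\|W^{1/2}f_n1_J\|\le C\alpha^4\Big(\sum_J\alpha^d\sup_JW^{-1}\Big)^{1/2}\|Wf_n\|.$$
By (3.9), this is at most $C(k\varepsilon)^2$. Kolmogorov's criterion and Theorem 2 show that the linear interpolations are tight. The jumps are $O(\eta)$, so $\{U^\varepsilon(\cdot)\}$ is tight and its limits are continuous.

**Part 2. Limits of solutions of (3.3).** Regard sequences as step functions of $t=\varepsilon(n-n_\varepsilon)$. Let $f_n$ be any signed solutions for $t\ge t_0$, with $\|Wf_n\|$ bounded uniformly in $n$ and $\varepsilon$. Over a bounded time interval, (3.6) and (3.7) give

$$\sum_nD_n+\varepsilon\sum_n\mathscr E(W\bar f_{n+1})\le C.\tag{4.2}$$

Thus $r_n=f_n^\perp/\eta$ and $\tilde r_n=\tilde f_n^\perp/\eta$ are bounded in $L^2(dt\,dm)$.

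For bounded $u$, the following limits are uniform: $q\to1$, $H(x,\cdot)\to H_0$ in $L^2(\pi)$, $h(x)/\eta\to Gu$, and
$$W\to W_0=\exp(\kappa\,u\cdot\nabla^2V(0)u/2).$$
The matrix $\nabla^2V(0)$ is positive definite. Along a subsequence, $r_n$ and $\tilde r_n$ converge weakly, locally in $(t,u)$, to functions $r$ and $\tilde r$. These belong to $L^2(dt\,du\,d\pi)$ on bounded time intervals, and $\pi r=\pi\tilde r=0$.

For smooth $\phi$ with compact support,

$$\phi\circ\Phi-\phi=\eta\nabla\phi\cdot H+\tfrac\varepsilon2H\cdot\nabla^2\phi\,H+O(\eta^3).\tag{4.3}$$

Since $\tilde f_n=\bar f_n+\eta\tilde r_n$, it follows that

$$\int\phi\bar f_{n+1}\,du-\int\phi\bar f_n\,du=\varepsilon\int\Big[\nabla\phi\cdot\Big(\frac h\eta\bar f_n+H\tilde r_n\Big)+\tfrac12\tilde f_n\,H\cdot\nabla^2\phi\,H\Big]dm+O(\eta^3).\tag{4.4}$$

So $\int\phi\bar f\,du$ is asymptotically equicontinuous in $t$. Along a further subsequence, $\bar f(t)$ converges weakly in $L^2$ for every $t\ge t_0$. The limit $p(t)$ is weakly continuous, and $\|W_0p(t)\|$ is bounded.

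For fixed $R$, the functions $\chi_R*(W\bar f)$ converge pointwise and boundedly. By (4.2), they differ from $W\bar f$ by $O(R^{-1}+\eta)$ in $L^2(dt\,du)$. Hence $\bar f\to p$ strongly in $L^2_{\rm loc}$. The bound on shifts in (4.2) passes to the limit and gives $\nabla(W_0p)\in L^2(dt\,du)$. In particular, $p$, $\nabla p$ and $|u|p$ are square integrable on bounded time intervals.

Taking limits in (4.4) yields

$$\partial_tp+\operatorname{div}(p\,Gu+j)=0,\qquad j=\pi(H_0\tilde r)-\tfrac12\Sigma\nabla p.\tag{4.5}$$

Next let $\psi(\xi)$ be bounded, and test (3.3) against the product of $\phi$ and $\psi-\pi_x\psi$. By (A1), $\pi_x\psi$ changes by $O(\varepsilon)$ in one step. After division by $\eta$,
$$\int\phi\psi\,r_{n+1}\,dm=\int\phi\psi\,\tilde r_n\,dm+\int\tilde f_n\,(\nabla\phi\cdot H)(\psi-\pi_x\psi)\,dm+O(\eta).$$
Integrate against a test function of $t$ and take limits. Since $\pi H_0=0$,

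$$r=\tilde r-H_0\cdot\nabla p.\tag{4.6}$$

Substitution of (4.6) in the definition of $j$ gives

$$-2j\cdot\nabla p=\pi(r^2)-\pi(\tilde r^2).\tag{4.7}$$

**Part 3. The contraction passes to the limit.** We prove that

$$\pi(\tilde r^2)\le\rho^2\pi(r^2)\quad\text{for almost all }(t,u).\tag{4.8}$$

This does not follow directly from (3.2), since the convergence of $r_n$ is only weak. We compare the local energy balances of (3.3) and (4.5).

Fix a constant $\gamma$, and put
$$e_n=f_n-\gamma M1,\qquad g_n=\tilde f_n-\gamma,\qquad y=p-\gamma.$$
Then $e_{n+1}=Mg_n$. By (3.4), $M1-1$ is $O(\eta)$ in $L^2(\pi_x)$ and $O(\varepsilon)$ in $L^1(\pi_x)$. Thus $e_n\to y$ strongly and $e_n^\perp/\eta\to r$ weakly, in $L^2_{\rm loc}$.

In both cases of (A3), $P_n^*(M1-1)=O(\varepsilon)$ pointwise. Hence $g_n=P_n^*e_n+O(\varepsilon|\gamma|)$, and (3.2) gives
$$|g_n|_x^2\le|e_n|_x^2-(1-\rho^2)|e_n^\perp|_x^2+C\varepsilon|\gamma||e_n|_x+O(\varepsilon^2).$$

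Let $\phi(t,u)\ge0$ be smooth with compact support in $\{t>t_0\}$, and let $\phi_n$ be its value at step $n$. By (3.5),
$$\begin{aligned}\int\phi_ne_{n+1}^2\,dm&-\int\phi_ne_n^2\,dm+(1-\rho^2)\int\phi_n(e_n^\perp)^2dm\\&\le\int(\phi_n\circ\Phi-\phi_n)g_n^2\,dm+C\varepsilon\int\phi_n^*\big(|e_n|_x^2+|\gamma||e_n|_x\big)du+O(\varepsilon^2).\end{aligned}$$

Sum over $n$. The first two terms together tend to $-\iint y^2\partial_t\phi$. To the third we apply weak lower semicontinuity. In the first term on the right, use (4.3) and $g_n=(\bar f_n-\gamma)+\eta\tilde r_n$. The part containing $\tilde r_n^2$ sums to $O(\eta)$. Since $\bar f_n$ converges strongly, the rest tends to
$$\iint\Big[\nabla\phi\cdot\big(y^2Gu+2y\,\pi(H_0\tilde r)\big)+\tfrac12y^2\operatorname{tr}(\Sigma\nabla^2\phi)\Big]=\iint\nabla\phi\cdot(y^2Gu+2yj).$$
Therefore, with $C$ independent of $\gamma$ and $\phi$,

$$(1-\rho^2)\iint\phi\,\pi(r^2)\le\iint\big[y^2\partial_t\phi+\nabla\phi\cdot(y^2Gu+2yj)\big]+C\iint\phi\,(y^2+|\gamma y|).\tag{4.9}$$

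On bounded time intervals, $p\in L^2(dt;H^1)$ and $\partial_tp\in L^2(dt;H^{-1})$. So (4.5) can be tested against $2\phi y$. This shows that the first integral on the right of (4.9) equals
$$\iint\phi\,\big[-2j\cdot\nabla p+\operatorname{tr}G\,(y^2+2\gamma y)\big].$$
Use (4.7). Since $\phi$ is arbitrary,
$$\pi(\tilde r^2)\le\rho^2\pi(r^2)+C\big((p-\gamma)^2+|\gamma||p-\gamma|\big)\quad\text{a.e.}$$
This holds for all rational $\gamma$ outside a single null set. At each remaining point, let $\gamma\to p(t,u)$. We get (4.8).

**Part 4. Construction of $A$.** Fix a countable uniformly dense subset of $C_c(\mathbb R^d)$. Consider the products
$$\Psi=\prod_{i=1}^k\phi_i(U^\varepsilon(t_i)),$$
with $\phi_i$ in this set and rational $0\le t_1<\dots<t_k$. Include $\Psi=1$, with $t_k=0$.

For $t\ge t_k$, the measures $E[\Psi;(U_n^\varepsilon,\xi_n)\in\cdot]$ have densities $f_n^\Psi$ which solve (3.3), by the Markov property. They are dominated by a multiple of the probability density, so (3.9) applies. Choose a subsequence along which $U^\varepsilon(\cdot)$ converges and the limits $p^\Psi,r^\Psi,\tilde r^\Psi$ of Part 2 exist for all $\Psi$.

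Equation (3.3) is linear. Hence (4.8) holds for every finite rational combination of these limits, after the latest of their starting times. Let $L_0^2(\pi)$ be the space of centered functions. For almost every $(t,u)$, the assignment
$$r^\Psi(t,u,\cdot)\mapsto\tilde r^\Psi(t,u,\cdot),\qquad t_k<t,$$
thus extends to a linear map of norm at most $\rho$ on a closed subspace of $L^2_0(\pi)$. Extend it by zero on the orthogonal complement, and call it $T(t,u)$. Gram–Schmidt orthogonalization of the countable family $r^\Psi$ shows that $T$ is strongly measurable.

By (4.6), $r^\Psi=-(I-T)^{-1}(H_0\cdot\nabla p^\Psi)$. So the flux in (4.5) is $j=-A\nabla p^\Psi$, where

$$A=\tfrac12\Sigma+\sum_{k=1}^\infty\pi\big(H_0(T^kH_0)'\big).\tag{4.10}$$

This matrix is bounded and does not depend on $\Psi$. If $\psi=(I-T)^{-1}(v\cdot H_0)$, then, with norms in $L^2(\pi)$,
$$2\,v\cdot Av=\|\psi\|^2-\|T\psi\|^2,\qquad v\cdot\Sigma v=\|\psi-T\psi\|^2.$$
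The triangle inequality and $\|T\psi\|\le\rho\|\psi\|$ give (4.1).

Each $p^\Psi$ is now an energy solution of (1.4). Its value at $t_k$ is $\phi_k$ times the value of the solution belonging to the product without its last factor. Uniqueness in Theorem 1 and induction on $k$ give (2.1) for our countable family. The general case follows by continuity. Q.E.D.

To identify $A$, we use one more condition.

**(A7)** The rule $P_{n,x}=P_x$ does not depend on $n$. There are kernels $Q_u$, satisfying (A2) with the law $\pi$, such that for each bounded $\psi$,
$$P_{\theta+\sqrt\varepsilon u}\psi(\xi)\to Q_u\psi(\xi)$$
in measure $du\,d\pi$ on bounded $u$-sets. In the lattice case, $u$ is rounded to the grid on the left, and the convergence is uniform in the position of the grid.

For a fixed rule, (A7) holds with $Q_u=P_\theta$ if each map $x\mapsto P_x\psi\in L^1(\pi)$ is continuous at $\theta$. In the continuous case, it is enough that $\theta$ be a Lebesgue point of these maps. It also holds for rules that switch among finitely many continuous kernels across smooth hypersurfaces through $\theta$. Then $Q_u$ is piecewise constant on cones.

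**Theorem 5.** *Assume (A7) and the conditions of Theorem 4. Then one can take*

$$A(u)=\tfrac12\Sigma+\sum_{k=1}^\infty\pi\big((Q_u^kH_0)H_0'\big).\tag{4.11}$$

*Equation (1.4) has a unique time-independent energy solution $p_\infty$ which is a probability density with $e^{c|u|^2}p_\infty\in L^2$ for some $c>0$. If $\varepsilon(n_\varepsilon-N_\varepsilon)\to\infty$, the whole family $U^\varepsilon(\cdot)$ converges weakly to the stationary diffusion with this density. If $Q_u$ is constant, the limit is the stationary solution of (1.3), with $\sigma\sigma'=A+A'$.*

**Proof.** For bounded $\psi$, we have $\pi_x(\tilde r_n\psi)=\pi_x(r_nP_x\psi)$. By (A7), $P_x\psi$ converges strongly in $L^2_{\rm loc}$. Hence $\tilde r=Q_u^*r$. We can take $T=Q_u^*$ in (4.10), which gives (4.11).

Let $\varepsilon(n_\varepsilon-N_\varepsilon)\to\infty$. Part 2 of the last proof applies to the probability densities with any negative $t_0$. Along a diagonal subsequence, they converge to a solution $p(t)$ defined for all real $t$. Each $p(t)$ is a probability density, and $\sup_t\|e^{c|u|^2}p(t)\|<\infty$ for some $c>0$. We show that there is only one solution with these properties.

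Let $y(t)$ be the difference of two of them. By Theorem 1, $\|y(t)\|_{L^1}$ is nonincreasing. It has a limit $b\le2$ as $t\to-\infty$. The Hölder estimates and the weighted bound make $\{y(t)\}$ relatively compact in $L^1$. Let $y_*\in\mathscr K$ be a limit point as $t\to-\infty$. Since $A$ does not depend on $t$,
$$\int y_*\,du=0,\qquad\|S_{0,1}y_*\|_{L^1}=\|y_*\|_{L^1}=b.$$
If $b>0$, Harnack's inequality shows that $S_{0,1}y_*^+$ and $S_{0,1}y_*^-$ are both everywhere positive. Their difference then has $L^1$ norm less than $b$, a contradiction. Thus $b=0$ and $y\equiv0$.

The time translates of $p$ have the same properties, so $p$ does not depend on $t$. All subsequential limits of $U^\varepsilon(\cdot)$ therefore have the same matrix and the same initial density, and they coincide by (2.1). Q.E.D.

**Example.** Let $d=1$, let $\pi_x=\pi$ be uniform on $[-1,1]$, and let $H=\xi-\tanh x$. Fix $\tau_+,\tau_-\in[-\rho,\rho]$. Use the rule
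$$P_x(\xi,\cdot)=|\tau|\,1\{(\mathrm{sign}\,\tau)\xi\in\cdot\}+(1-|\tau|)\pi,$$
with $\tau=\tau_+$ for $x\ge0$ and $\tau=\tau_-$ for $x<0$. For an initial law as in (A6), Theorem 5 applies. On the half-lines $\pm u>0$,
$$A_\pm=\frac{1+\tau_\pm}{6(1-\tau_\pm)},\qquad p_\infty(u)=c_0\exp\Big(-\frac{u^2}{2A_\pm}\Big),$$
with the same normalizing constant $c_0$ on both sides.

The choices $\tau_+=\tau_-=\pm\rho$ attain the two bounds in (4.1). In general, by the uniform integrability in (3.1),
$$EX_{n_\varepsilon}=c_0(A_+-A_-)\sqrt\varepsilon+o(\sqrt\varepsilon)\qquad\text{if }\varepsilon(n_\varepsilon-N_\varepsilon)\to\infty.$$
Averaging separately on each side would suggest the Itô equation $dU=-U\,dt+\sqrt{2A(U)}\,dB$, whose stationary mean is zero. When $\tau_+\ne\tau_-$, that equation misses a bias of the same order as the fluctuations.
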